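# A short proof of the corrected limit theorems for derivative estimation and testing in generalized additive models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang, Sperlich and Härdle (2003) state normal limits for the marginal integration estimator of the $v$th derivative ($v\ge1$) of a component function, and for the test based on its squared norm. Both limits are derived here, for a general link, from one expansion and one covariance formula. The test statistic is handled by exchanging summands for Gaussian ones, without martingales or limit theorems for U-statistics. The published statements are false as printed, so corrected versions are proved. Two constants change, the nuisance bandwidth is restricted further, and the limit under fixed alternatives needs polynomial degree $p<5v$. Counterexamples show that the published bandwidth conditions do not suffice and that $p<5v$ is necessary. Fourth moment, smoothness and boundary conditions are made explicit.

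*MSC:* primary 62G10; secondary 62G08; 60F05

*Keywords:* Derivative estimation; Generalized additive models; Lindeberg method; Marginal integration

## 1. Introduction

Additive structure allows a regression on many variables to be estimated at a univariate rate (Stone, 1986). In the generalized additive model, $m(X)=E(Y\mid X)$ satisfies

$$G\{m(X)\}=c+\sum_{\beta=1}^d f_\beta(X_\beta),\qquad Ef_\beta(X_\beta)=0,\tag{1}$$

with a known link $G$. The components can be recovered by marginal integration (Tjøstheim and Auestad, 1994; Linton and Nielsen, 1995). Linton and Härdle (1996) carried this method over to known links, and Severance-Lossin and Sperlich (1999) to derivatives. Yang et al. (2003), henceforth YSH, combined the two. Their main result, Theorem 2, gives the limit law and the power of a test of $f_\alpha^{(v)}\equiv0$.

The proof in YSH is written for the identity link and starts from an expansion that rests on the last two papers. It splits a quadratic form into diagonal and off-diagonal parts, and takes seven lemmas to apply the martingale-based theorem of Hall (1984). Birke (2006) also uses martingales and U-statistics for derivative estimators. Other routes to limits of this type are strong approximation (Bickel and Rosenblatt, 1973) and Poissonization followed by a limit theorem for dependent variables (see, e.g., Owusu, 2026).

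Here the square is not split. The estimation error is essentially a mean of i.i.d. elements of a Hilbert space. If these are Gaussian, its squared norm is a weighted sum of independent $\chi^2$ variables. Replacing them by Gaussian elements one at a time costs $O\{(nh^3)^{-1/2}\}$ by the crudest estimate, where $h$ is the bandwidth. For derivatives, $nh^3\to\infty$ holds automatically. So only a covariance has to be computed, and Lemmas A.1 and A.3(i) below replace both the seven lemmas and Hall's theorem. The other lemmas supply what YSH quote or omit: the expansion, the general link and the cross term.

The exchange argument is due to Lindeberg (1922); for Gaussian approximation in Hilbert space see Kuelbs and Kurtz (1974). The closest earlier result is Theorem 2.2 of Xu et al. (2014) on high-dimensional means, of which Lemma A.1 is a crude Hilbert space version. Huang et al. (2023) apply the exchange argument to kernel-based tests. The expansion uses the projection of Hoeffding (1948), as is usual for marginal integration. I claim no novelty for these devices, and what is needed from them is proved below.

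The theorems of YSH cannot be proved exactly as printed, and each change is marked where it occurs. Section 2 defines the estimator and gives its pointwise limit. Section 3 treats the test, and Section 4 discusses how far the added conditions are necessary. The appendix contains the proofs.

## 2. Estimation of derivatives

Let $(X_i,Y_i)$, $i\le n$, be i.i.d. from (1), with $X_i\in[0,1]^d$ and $d\ge2$. Write $X_i=(U_i,Z_i)$, where $U_i=X_{i\alpha}$. Let $\varphi$ and $\bar\varphi$ be the densities of $X_i$ and $Z_i$, and let $\sigma^2(X)=\operatorname{Var}(Y\mid X)$. Points are written $(x,z)$, and $\partial=\partial/\partial x$. Fix $v\ge1$ and $p>v$ with $p-v$ odd. For bandwidths $h$ and $g$, put

$$\theta=f_\alpha^{(v)}/v!,\qquad s=p+1-v\ge2,\qquad N=nhg^{d-1}.$$

Let $P(t)=(1,t,\dots,t^p)^\top$, $t_i=(U_i-x)/h$ and $\omega_i=h^{-1}K(t_i)L_g(z,Z_i)$. Here $L_g(z,z')=g^{1-d}L\{(z'-z)/g\}$, subject to the boundary convention below. The local polynomial fit at $(x,z)$ is

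$$\hat b=(\hat b_0,\dots,\hat b_p)^\top=\hat S^{-1}\frac1n\sum_i\omega_iP(t_i)Y_i,\qquad \hat S=\frac1n\sum_i\omega_iP(t_i)P(t_i)^\top .$$

Estimate $F_\alpha=c+f_\alpha$ by $\hat F_\alpha(x)=n^{-1}\sum_lG\{\hat b_0(x,Z_l)\}$, and likewise in the other directions. Then set

$$\hat m(x_1,\dots,x_d)=G^{-1}\Big\{\sum_\beta\hat F_\beta(x_\beta)-\frac{d-1}{nd}\sum_{j,\beta}\hat F_\beta(X_{j\beta})\Big\}.$$

Let $\Phi(b)$ be the Taylor coefficient of $t^v$ in $G\{b^\top P(t)\}$. By Faà di Bruno's formula, the estimator (8) of YSH, divided by $v!$, is

$$\hat\theta(x)=\frac1{nh^v}\sum_l\Phi(\hat m,\hat b_1,\dots,\hat b_p)(x,Z_l).\tag{2}$$

For a function $y$, let $|y|_k$ be the largest of the sup norms and Lipschitz constants of its derivatives of order $0,\dots,k-1$. Put $r=\max(p+2,q)$, with $q$ as in (A1).

- **(A1)** $K$ is a symmetric Lipschitz density supported in $[-1,1]$. $L$ is a symmetric, compactly supported Lipschitz kernel of order $q$.
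- **(A2)** $N/\ln n\to\infty$ and $g^{2q}=o(h^{p+1})$. For estimation $h=h_0n^{-1/(2p+3)}$, and for testing $h=h_0n^{-2/(p+3v+2)}$.
- **(A3)** $|f_\beta|_r<\infty$ for all $\beta$.
- **(A4)** $\sigma^2$ is Lipschitz and $E(Y^4\mid X)$ is bounded.
- **(A5)** $\varphi$ is bounded away from zero and $|\varphi|_r<\infty$.
- **(A6)** On a neighbourhood of the range of $m$, $|G|_r<\infty$ and $G'$ is bounded away from zero.

These follow YSH, with three differences. The fourth moment is used in their Lemmas A.3 and A.5 but is not listed there. Their (A6) has $G$ in place of $G'$. The smoothness is theirs if $q\le p+2$, and otherwise matches the order of $L$.

YSH calculate as if there were no boundary. To make this precise, let $\mathcal Ly(z)=\int L_g(z,z')y(z')\,dz'$, with adjoint $\mathcal L^*$. As part of (A1), assume that $|L_g(z,z')|\le Cg^{1-d}1\{|z-z'|\le Cg\}$, that $L_g$ has Lipschitz constant $O(g^{-d})$, and that for $1\le k\le q$

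$$\sup|\mathcal Ly-y|\le Cg|y|_1,\quad \int|\mathcal Ly-y|\le Cg^k|y|_k,\quad \int|\mathcal L^*y-y|\le o(h^{1/2})|y|_{r-1}.\tag{3}$$

By Taylor's formula and (A2), this holds in each of the following settings.

- The covariates are periodic, and $q$ is arbitrary.
- On the cube, $L$ is an uncorrected nonnegative product kernel. (Normalizing $L_g(z,\cdot)$ to have integral one does not change $\hat b$.)
- On the cube, the usual boundary kernels of order $q\le p+1$ are used. For larger $q$, replace their operator $\mathcal L$ by the symmetric $\mathcal L+\mathcal L^*-\mathcal L^*\mathcal L$.

Let $e_0,\dots,e_p$ be the unit vectors, $S_0=\int PP^\top K$ and $K_v^*=e_v^\top S_0^{-1}PK$. With $\mu=\int t^{p+1}K_v^*(t)\,dt/(p+1)!$, define

$$B(x)=\mu\int\{G'(m)\partial^{p+1}m\}(x,z)\bar\varphi(z)\,dz,\qquad \tau(x)=\int\frac{G'(m)^2\sigma^2}{\varphi}(x,z)\,\bar\varphi(z)^2dz .$$

The bias from the nuisance directions will be $O(\gamma)$, where $\gamma=g^{\min(q,\,r-v)}$. Since $\min(q,r-v)\ge qs/(p+1)$, (A2) gives $\gamma=o(h^{s/2})$.

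**Theorem 1.** *Assume* (A1)–(A6) *with the estimation bandwidth, $N/\sqrt{nh}\to\infty$ and $\gamma=o(h^s)$. Then for $0<x<1$,*

$$\sqrt{nh^{2v+1}}\,\{\hat\theta(x)-\theta(x)-h^sB(x)\}\xrightarrow{D}\mathcal N\Big(0,\ \tau(x)\int (K_v^{*})^2\Big).$$

This is Theorem 1 of YSH, with two conditions on $g$ added.

## 3. Hypothesis testing

Let $\pi\ge0$ be a weight with $|\pi|_{p+2}<\infty$, supported in a compact interval $I\subset(0,1)$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\pi)$. The statistic for $H_0:\|\theta\|=0$ is $T=\|\hat\theta\|^2$. Put

$$\rho=\frac1{nh^{2v+1/2}},\qquad \mu_T=\int (K_v^{*})^2\int\tau\pi,\qquad \sigma_T^2=2\int(K_v^**K_v^*)^2\int\tau^2\pi^2 ,$$

and suppose $\sigma_T>0$. To cover local alternatives, the model may depend on $n$, provided the assumptions hold uniformly and $\sigma_T$ stays away from zero. In that case (4) is read after division by $\sigma_T$.

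**Theorem 2.** *Assume* (A1)–(A6) *with the testing bandwidth, and $N/\sqrt n\to\infty$.*

*(a) If $\|\theta\|^2=O(\rho)$, in particular under $H_0$, then*

$$\rho^{-1}(T-\|\theta\|^2)-h^{-1/2}\mu_T\xrightarrow{D}\mathcal N(0,\sigma_T^2).\tag{4}$$

*(b) If $p<5v$ and $g^{d-1}/h^{v-1/2}\to\infty$, then* (4) *holds with no restriction on $\|\theta\|$.*

*(c) Let $\alpha_I,\alpha_{II}\in(0,1)$. The test that rejects when $T/\rho\ge h^{-1/2}\mu_T+z_{1-\alpha_I}\sigma_T$ has asymptotic level $\alpha_I$. If $\|\theta\|^2>(z_{1-\alpha_I}+z_{1-\alpha_{II}})\sigma_T\rho$, its type II error is at most $\alpha_{II}+o(1)$. For a fixed alternative this error tends to zero, so it is at most $\alpha_{II}$ for all large $n$.*

The last assertion contains the bound of YSH, whose remainder depends on $f_\alpha$. Their formula (17) also subtracts $\rho^{-1}h^s\langle\theta,B\rangle$. This term is $O(h^{s/2})$ and may be kept or dropped.

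Two constants are corrected. YSH have $1/2$ in place of $2$ in $\sigma_T^2$, because the factor $2$ in their $Q_2$ is lost in the proof of their Lemma A.8. They also centre with $(K_v^**K_v^*)(0)=(-1)^v\int(K_v^*)^2$, which has the wrong sign for odd $v$.

## 4. Discussion of the conditions

A nonlinear link turns the variance $1/N$ of the local fit into a bias, which averaging over $Z_l$ does not remove. Also, $\rho=o(n^{-1/2})$ when $p>5v$, so that (4) would beat the parametric rate. (Parity excludes $p=5v$.)

**Proposition 1.** *Let $X$ be uniform on $[0,1]^2$, and let $e$ be standard normal and independent of $X$.*

*(i) Take $Y=1+\vartheta U+e$, $G(y)=y^2$ for $y>0$, $v=2$, $p=3$, $L\ge0$, $g=o(h)$ and $N\ge n^{2/5}$. For $\vartheta=0$, both the conclusion of Theorem 1 and* (4) *require $\sqrt{nh}=O(N)$. For $\vartheta=1$ and $N/\sqrt n\to\infty$,* (4) *requires $h^{3/2}=O(g)$.*

*(ii) Take $Y=\vartheta U^v+e$, the identity link and $p>5v$. Whatever the sequence $g$,* (4) *fails for some $\vartheta>0$.*

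In (i), the published assumptions allow $N=n^{2/5}$, which violates the first requirement for both choices of $h$. They also allow $g=h^a$ with $3/2<a<7/4$, which violates the second. Hence both limit laws need a stronger lower bound on $g$ than (A2), even under $H_0$. In this example the exponents of the lower bounds in Theorems 1 and 2(b) are the best possible. I do not claim that they are the best for every link and every $v$, nor that $N/\sqrt n\to\infty$ or $\gamma=o(h^s)$ is sharp.

The added conditions on $g$ serve only to justify the expansion of $\hat\theta$. Suppose instead that expansion (10) of YSH is granted in $L^2(\pi)$, as it is in their proof. Then the argument below gives Theorem 2 with no condition on $g$ beyond (A2); see the remark after its proof.

## Appendix

Expanding the fourth power shows that independent centred elements of a Hilbert space satisfy

$$E\Big\|\sum w_i\Big\|^4\le3\Big(\sum E\|w_i\|^2\Big)^2+\sum E\|w_i\|^4.\tag{A.1}$$

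**Lemma A.1.** *For each $n$, let $W_1,\dots,W_n$ be i.i.d. centred elements of a separable Hilbert space with $E\|W_1\|^4=O(1)$. Let $\lambda_j$ be the eigenvalues of their covariance operator. Suppose that $h\to0$, $nh^3\to\infty$, $\max\lambda_j=O(h)$ and $2h^{-1}\sum\lambda_j^2\to\sigma_T^2$. Then $\xi=n^{-1/2}\sum W_i$ satisfies*

$$h^{-1/2}\Big(\|\xi\|^2-\sum\lambda_j\Big)\xrightarrow{D}\mathcal N(0,\sigma_T^2).$$

**Proof.** Fix $t$ and let $u=th^{-1/2}$. If the $W_i$ are Gaussian, $\|\xi\|^2$ is a sum of independent $\chi_1^2$ variables with weights $\lambda_j$. The logarithm of the characteristic function in question is then

$$\sum_j\{-\tfrac12\log(1-2\mathrm iu\lambda_j)-\mathrm iu\lambda_j\}=-u^2\{1+O(h^{1/2})\}\sum_j\lambda_j^2\to-t^2\sigma_T^2/2 .$$

In general, replace the summands of $\xi$ one at a time by independent centred Gaussian elements with the same covariance. At a given step, let $w$ be the old or the new summand, and let $y$ be the sum of the others. Then $E\|w\|^4=O(n^{-2})$, and $E\|y\|^4=O(1)$ by (A.1). With $a_1=2u\langle y,w\rangle$ and $a_2=u\|w\|^2$,

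$$e^{\mathrm iu\|y+w\|^2}=e^{\mathrm iu\|y\|^2}(1+\mathrm ia_1+\mathrm ia_2-a_1^2/2)+O(|a_1|^3+|a_1a_2|+a_2^2).$$

Since $y$ and $w$ are independent, the first term has the same expectation for both choices of $w$, and the remainder has expectation $O\{(nh)^{-3/2}\}$. The $n$ exchanges therefore change the characteristic function by $O\{(nh^3)^{-1/2}\}\to0$. □

Below, $R=O_k(\epsilon)$ means $E|R|^k1_\Omega\le C\epsilon^k$, uniformly in the arguments of $R$. The event $\Omega$ is defined in the next proof and has probability tending to one. The symbols $\bar V$ and $\bar\zeta$ denote means over $i$.

**Lemma A.2.** *Assume* (A1)–(A6) *and $N\ge n^{2/5}$, and let $I\subset(0,1)$ be a compact interval. There are i.i.d. centred random functions $V_i$ with*

$$|V_i(x)|\le Ch^{-1}(1+|Y_i|)1\{|U_i-x|\le h\}\tag{A.2}$$

*such that on $I$*

$$\hat\theta=\theta+h^sB+h^{-v}\bar V+R,\qquad R(x)=O_2\{\epsilon+(nh)^{-1/2}\},\qquad\int_I\psi R=O_2(\epsilon).$$

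*Here $\epsilon=h^{-v}/N+n^{-1/2}+\gamma+o(h^s)$, and $\psi$ is any bounded nonrandom function.*

**Proof.** *Step 1: the population fit.* Let $\varphi_g=\mathcal L\varphi$ and $m_g=\mathcal L(m\varphi)/\varphi_g$, with $\mathcal L$ acting on $z$. By (3), they converge uniformly to $\varphi$ and $m$. Since $\mathcal L$ commutes with $\partial$, their norms $|\cdot|_{p+2}$ as functions of $x$ are uniformly bounded, and the quotient rule gives

$$\int|\partial^k(m_g-m)|\,dz=O(g^{\min(q,\,r-k)}),\qquad k\le p+1.\tag{A.3}$$

With integrals over $\{t:x+ht\in[0,1]\}$, put

$$S=E\hat S=\int PP^\top K\,\varphi_g(x+ht,z)\,dt,\qquad \Pi y=S^{-1}\int PK\,\varphi_g(x+ht,z)\,y(x+ht)\,dt .$$

The range of $t$ contains $[0,1]$ or $[-1,0]$, so $S$ is uniformly positive definite. The fit $\Pi$ reproduces polynomials of degree $p$. Hence

$$(\Pi y)_k=h^ky^{(k)}(x)/k!+O(h^{p+1}|y|_{p+1}).\tag{A.4}$$

For $x\in I$ we have $S=\varphi_gS_0+O(h)$, so the remainder for $k=v$ is $h^{p+1}\mu y^{(p+1)}(x)+O(h^{p+2}|y|_{p+2})$.

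Let $b=\Pi m_g(\cdot,z)$ and $b^\circ=(m,b_1,\dots,b_p)$. The partial derivative $\Phi_k(b)$ is the coefficient of $t^{v-k}$ in $G'\{b^\top P(t)\}$. At $b^\circ$, and at any vector $(m,O(h),\dots,O(h^p))$, it follows that

$$\Phi=O(h^v),\qquad\Phi_k=O(h^{v-k})\ \ (k<v),\qquad\Phi_v=G'(m),\qquad\Phi_k=0\ \ (k>v).\tag{A.5}$$

By (A.4), (A.5) and rescaling of $t$, for $x\in I$,

$$h^{-v}\Phi(b^\circ)=\Phi(m,\partial m_g,\dots,\partial^pm_g/p!)+h^s\mu G'(m)\partial^{p+1}m_g+O(h^{s+1}).$$

With $m$ in place of $m_g$, the first term on the right is $\partial^vG(m)/v!=\theta(x)$. So (A.3) yields

$$h^{-v}\int\Phi(b^\circ)\bar\varphi\,dz=\theta+h^sB+O(\gamma)+o(h^s).\tag{A.6}$$

Also, by (A.3) and (A.4), $\int G(b_0)\bar\varphi\,dz=F_\alpha+O(g^q+h^{p+1})$ on all of $[0,1]$.

*Step 2: the error of the local fit.* Put $\zeta_i=\omega_iP(t_i)\{Y_i-b^\top P(t_i)\}$. The choice of $b$ gives $E\zeta_i=0$, and $\delta:=\hat b-b=\hat S^{-1}\bar\zeta$.

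First, $\sup_{x,z}(|\hat S-S|+|\bar\zeta|)\to0$ in probability. To see this, truncate the $Y_i$ at $n^{1/3}$. This changes the sample with probability $O(n^{-1/3})$ and the means by $O(1/n)$. The summands are then $O(n^{1/3}/N)$, with total variance $O(1/N)$. By Bernstein's inequality, a fixed deviation at one point has probability $O\{\exp(-n^{1/15}/C)\}$. All Lipschitz constants in $(x,z)$ are polynomial in $n$, so a union bound over a grid of polynomial size proves the claim.

Consequently $\sup|\delta|\to0$ in probability. The law of large numbers for the $f_\beta(X_{l\beta})$ then gives $\sup|\hat m-m|\to0$ in probability. Let $\Omega$ be the event that these suprema, in all $d$ directions, are below a sufficiently small constant.

By (A.1), $\hat S-S$ and $\bar\zeta$ are $O_4(N^{-1/2})$. Therefore

$$\delta=O_4(N^{-1/2}),\qquad\delta=S^{-1}\bar\zeta+O_2(1/N).\tag{A.7}$$

This remains true when $z=Z_l$ or $x=U_j$, or both: condition on those observations, whose own terms are $O_4(1/N)$.

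*Step 3: averaging.* Let $H_{il}$ be a function of observations $i$ and $l$ with $|H_{il}|\le C(1+|Y_i|)n/N$. For $i\ne l$, suppose that $EH_{il}^2\le Cn/N$ and that $H_{il}$ has mean zero given observation $l$. Let $H_i$ be its mean given observation $i$. Then

$$n^{-2}\sum_{i,l}H_{il}=n^{-1}\sum_iH_i+O_2(1/N).\tag{A.8}$$

Indeed, the terms $H_{il}-H_i$ with $i\neq l$ are uncorrelated for different pairs $\{i,l\}$, so they contribute $O_2\{(nN)^{-1/2}\}$. Any $O(n)$ terms, in particular those with $i=l$, contribute $O_2(1/N)$.

For a bounded nonrandom vector $a(x,z)$, take $H_{il}=(a^\top S^{-1}\zeta_i)(x,Z_l)$. With (A.7) this gives

$$\frac1n\sum_l(a^\top\delta)(x,Z_l)=\bar V(x)+O_2(1/N),\qquad V_i(x)=\int(a^\top S^{-1}\zeta_i)(x,z)\bar\varphi(z)\,dz.\tag{A.9}$$

These $V_i$ are centred and satisfy (A.2). Formula (A.9) also holds at $x=U_j$: condition on observation $j$, and note that only $O(n)$ terms have $i=j$ or $l=j$.

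*Step 4: the error $D=\hat m-m$.* Let $\epsilon_0=1/N+n^{-1/2}+g^q+h^{p+1}$. Expand $G(\hat b_0)$ about $b_0$ and use (A.7) and (A.9), with $a=G'(b_0)e_0$. In each direction $\beta$, at fixed points and at data points,

$$\hat F_\beta-F_\beta=O_4(N^{-1/2}+g^q+h^{p+1}),\qquad \hat F_\beta-F_\beta=\bar V^\beta+O_2(\epsilon_0).$$

The $V_i^\beta$ are centred and satisfy (A.2) with $X_{i\beta}$ for $U_i$. The first bound gives $D(x,Z_l)^2=O_2(1/N+g^{2q}+h^{2p+2})$, which is $O_2(h^v\epsilon)$ by (A2). The second then gives

$$\{G'(m)D\}(x,Z_l)=\bar V^\alpha(x)+\sum_{\beta\ne\alpha}\bar V^\beta(X_{l\beta})-\frac{d-1}{nd}\sum_{j,\beta}\bar V^\beta(X_{j\beta})+O_2(\epsilon_0).$$

It follows that, for bounded nonrandom $w$,

$$D(x,Z_l)=O_2\{\epsilon_0+(nh)^{-1/2}\},\qquad\frac1n\sum_l\int(wD)(x,Z_l)\,dx=O_2(\epsilon_0).\tag{A.10}$$

For the second bound, apply (A.8) to arrays of the forms $\int w(x,Z_l)V_i^\alpha(x)\,dx$ and $w(X_l)V_i^\beta(X_{l\beta})$. In both cases $|H_i|\le C(1+|Y_i|)$ by (A.2), so $n^{-1}\sum H_i=O_2(n^{-1/2})$.

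*Step 5: conclusion.* Take $a=(0,\Phi_1,\dots,\Phi_p)^\top(b^\circ)$ and define $V_i$ by (A.9). Since $v+2\le p+1$, $\Phi$ has bounded second derivatives near $b^\circ$. On $\Omega$, (2) becomes

$$\hat\theta(x)=\frac1{nh^v}\sum_l\big\{\Phi(b^\circ)+a^\top\delta+\Phi_0(b^\circ)D+O(|\delta|^2+D^2)\big\}(x,Z_l).$$

The first term is a mean of bounded i.i.d. variables, so it equals (A.6) up to $O_2(n^{-1/2})$. The second is given by (A.9). The third is covered by (A.10), because $h^{-v}\Phi_0(b^\circ)$ is bounded. The last is $O_2(\epsilon)$. □

**Lemma A.3.** *The $V_i$ of Step 5 have the following properties.*

*(i) Uniformly in $x,x'\in I$,*

$$\Gamma(x,x'):=hEV_i(x)V_i(x')=(-1)^v\tau(x)(K_v^**K_v^*)\Big(\frac{x'-x}h\Big)+o(h^{1/2})1\{|x-x'|\le2h\}.$$

*(ii) $|\langle\theta,V_i\rangle|\le Ch^{\min(v,s)}(1+|Y_i|)$.*

**Proof.** Let $\kappa(x,t,z)=(a^\top S^{-1})(x,z)P(t)K(t)$. By (A.4) and (A.9),

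$$hV_i(x)=\int\kappa(x,t_i,z)\{Y_i-m_g(U_i,z)+O(h^{p+1})\}L_g(z,Z_i)\bar\varphi(z)\,dz.\tag{A.11}$$

(i) By (A.5), $\kappa(x,t_i,z)=K_v^*(t_i)\{G'(m)/\varphi_g\}(U_i,z)+O(h)$ for $|t_i|\le1$. Hence

$$hV_i(x)=K_v^*(t_i)\eta_i+O(h)(1+|Y_i|)1\{|t_i|\le1\},\qquad\eta_i=w_1(X_i)Y_i-w_2(X_i),$$

where $w_1=\mathcal L^*\{G'(m)\bar\varphi/\varphi_g\}$ and $w_2=\mathcal L^*\{G'(m)\bar\varphi m_g/\varphi_g\}$. Put $w_0=G'(m)\bar\varphi/\varphi$. By (3), $w_1$ and $w_2$ are bounded, and they are within $o(h^{1/2})$ of $w_0$ and $w_0m$ in $L^1(dz)$, uniformly in the first argument. Thus

$$\int E\{\eta_i^2\mid X_i=(u,z)\}\varphi(u,z)\,dz=\tau(u)+o(h^{1/2}).$$

Substituting $u=x+ht$ gives

$$\Gamma(x,x')=\int K_v^*(t)K_v^*\{t+(x-x')/h\}\tau(x+ht)\,dt+o(h^{1/2}).$$

Now $\tau$ is Lipschitz, $K_v^*(-t)=(-1)^vK_v^*(t)$, and $\Gamma=0$ for $|x-x'|>2h$ by (A.2). This proves (i).

(ii) Let $\psi=\theta\pi$ and $j=\min(v,s)$. By (A.11), it suffices to show that

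$$A_h(u)=\int\psi(u-ht)\,\kappa(u-ht,t,z)\,dt$$

is $O(h^j)$, uniformly in $u,z,g$. Hold $z$ and $g$ fixed and let $h$ vary near $0$. The vector $a$ involves only $G',\dots,G^{(v)}$. So $\psi a^\top S^{-1}$ has $s$ continuous derivatives in $(h,x)$, with uniform bounds. Therefore $A_h=\sum_{k<j}h^kA^{[k]}+O(h^j)$ uniformly, with continuous coefficients $A^{[k]}$.

For every smooth $y$, (A.4) and (A.5) give

$$\int A_h(u)\varphi_g(u,z)y(u)\,du=\int\psi\,a^\top\Pi y\,dx=O(h^v),\qquad h\to0.$$

Hence $\int A^{[k]}\varphi_gy=0$ for all smooth $y$ and all $k<j$, and these coefficients vanish. □

From now on, $W_i=h^{1/2}V_i$ and $\xi=n^{-1/2}\sum W_i=\sqrt{nh}\,\bar V$.

**Proof of Theorem 1.** Since $\sqrt{nh}\ge n^{3/7}/C$, Lemma A.2 applies. Since $h^s\asymp(nh^{2v+1})^{-1/2}$, it shows that the quantity in the theorem is $\xi(x)+o_p(1)$. By Lemma A.3(i), $EW_i(x)^2\to\tau(x)\int(K_v^*)^2$. By (A.2), $EW_i(x)^4=O(1/h)=o(n)$. Lyapunov's theorem completes the proof. □

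**Proof of Theorem 2.** By passing to subsequences, assume that $\sigma_T$ converges and that $\Delta=\|\theta\|^2/\rho$ converges in $[0,\infty]$. The testing bandwidth gives $\rho\asymp h^{s/2}$. It also gives $nh^3\to\infty$, because $p+3v+2\ge7$.

By (A.2), $\|W_i\|\le C(1+|Y_i|)$. By Lemma A.3(i), the covariance eigenvalues of $W_i$ in $L^2(\pi)$ satisfy

$$\sum\lambda_j=\int\Gamma(x,x)\pi(x)\,dx=\mu_T+o(h^{1/2}),$$

$$2\sum\lambda_j^2=2\iint\Gamma(x,x')^2\pi(x)\pi(x')\,dx\,dx'=h\sigma_T^2+o(h),$$

$$\max\lambda_j\le\sup_x\int|\Gamma(x,x')|\pi(x')\,dx'=O(h).$$

Lemma A.1 now gives $h^{-1/2}(\|\xi\|^2-\mu_T)\to\mathcal N(0,\sigma_T^2)$. By Lemma A.2 and $\gamma=o(h^{s/2})$,

$$h^{-1/2}\big\|\sqrt{nh^{2v+1}}(\hat\theta-\theta)-\xi\big\|=O_p\big(\sqrt n/N+h^{v-1/2}+h^{(s-1)/4}\big)=o_p(1).$$

As $\|\xi\|=O_p(1)$, the left side of (4) equals

$$h^{-1/2}(\|\xi\|^2-\mu_T)+2\rho^{-1}\langle\theta,\hat\theta-\theta\rangle+o_p(1).\tag{A.12}$$

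Since $E\langle\theta,\xi\rangle^2\le\|\theta\|^2\max\lambda_j$, the middle term of (A.12) is $O_p(h^{1/4}\sqrt\Delta)$. This proves (a) and the level in (c).

It also shows that $T/\rho-h^{-1/2}\mu_T$ converges to $\mathcal N(\lim\Delta,\sigma_T^2)$ if $\lim\Delta<\infty$, and to $+\infty$ in probability otherwise. The second case includes every fixed alternative. This proves the rest of (c).

For (b), Lemmas A.2 and A.3(ii) give

$$\langle\theta,\hat\theta-\theta\rangle=O_p\big(n^{-1/2}h^{\min(v,s)-v}+h^s+\epsilon\big)=O_p\big(n^{-1/2}+h^s+\gamma+h^{-v}/N\big),$$

where $nh^{2v}\to\infty$ was used. Each term is $o(\rho)$, because

$$n\rho^2\asymp n^{(5v-p)/(p+3v+2)}\to\infty,\qquad h^s+\gamma=o(h^{s/2}),\qquad Nh^v\rho=g^{d-1}/h^{v-1/2}\to\infty .$$

So the middle term of (A.12) is $o_p(1)$. □

**Remark.** Expansion (10) of YSH has the form in Lemma A.2, with $\|R\|=O_p(n^{-1/2}+h^{s+1})$ and $hV_i(x)=\pm K_v^*(t_i)w_0(x,Z_i)\{Y_i-m(X_i)\}$. For these $V_i$, Lemma A.3(i) is a change of variables. Lemma A.3(ii) follows from Taylor's formula, since $\int t^kK_v^*(t)\,dt=0$ for $k<v$. If that expansion is granted, the proof above therefore runs with all terms in $N$ absent.

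**Proof of Proposition 1.** (i) Here $\theta=\vartheta^2$, $B=0$, $b=(m,\vartheta h,0,0)^\top$ and $\Phi(b)=b_1^2+2b_0b_2$. Hence

$$h^2\{\hat\theta(x)-\theta\}=\frac1n\sum_l\big\{(2\vartheta h\delta_1+2m\delta_2)+\delta_1^2+2D\delta_2\big\}(x,Z_l).$$

Since $b_0=m$, the terms $g^q+h^{p+1}$ are absent from (A.10). So the part containing $D$ is $o_p(1/N)$.

Let $Q$ be the average of the $\delta_1^2$. The variance of $e_1^\top S^{-1}\bar\zeta$ is of exact order $1/N$, and its fourth moment is $O(N^{-2})$. Thus (A.7) gives $EQ1_\Omega\ge1/(CN)$ and $EQ^21_\Omega\le C/N^2$. By the Paley–Zygmund inequality, $Q\ge1/(2CN)$ with probability bounded away from zero.

Reversing the signs of all errors preserves their law and $Q$, and reverses the sign of the part in round brackets. So, with a larger $C$ and with probability bounded away from zero, $\hat\theta(x)-\theta\ge1/(CNh^2)$. The same argument applies to $\langle1,\hat\theta-\theta\rangle$.

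For $\vartheta=0$, the conclusion of Theorem 1 makes the first of these quantities $O_p\{(nh^5)^{-1/2}\}$, and (4) does the same for the second. Either forces $\sqrt{nh}=O(N)$. For $\vartheta=1$, (4) and (A.12) make the second quantity $O_p(\rho)$, which forces $h^{3/2}=O(g)$.

(ii) Here $\mu_T$ does not depend on $\vartheta$. If (4) held for all $\vartheta>0$, then $T-\rho h^{-1/2}\mu_T$ would estimate $\vartheta^2\int\pi$ with error $O_p(\rho)=o_p(n^{-1/2})$ at every $\vartheta>0$. Taking a square root would give such an estimator of $\vartheta$. But in a model that is differentiable in quadratic mean with positive Fisher information, no estimator has error $o_p(n^{-1/2})$ throughout an interval of parameters. This is a case of Le Cam's almost everywhere convolution theorem (van der Vaart, 1998, Theorem 8.9). □

## References

Bickel, P.J., Rosenblatt, M., 1973. On some global measures of the deviations of density function estimates. Ann. Statist. 1, 1071–1095.

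Birke, M., 2006. Central limit theorems for the integrated squared error of derivative estimators. Preprint, Ruhr-Universität Bochum.

Hall, P., 1984. Central limit theorem for integrated square error of multivariate nonparametric density estimators. J. Multivariate Anal. 14, 1–16.

Hoeffding, W., 1948. A class of statistics with asymptotically normal distribution. Ann. Math. Statist. 19, 293–325.

Huang, K.H., Liu, X., Duncan, A.B., Gandy, A., 2023. A high-dimensional convergence theorem for U-statistics with applications to kernel-based testing. arXiv:2302.05686.

Kuelbs, J., Kurtz, T., 1974. Berry–Esseen estimates in Hilbert space and an application to the law of the iterated logarithm. Ann. Probab. 2, 387–407.

Lindeberg, J.W., 1922. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. Math. Z. 15, 211–225.

Linton, O.B., Härdle, W., 1996. Estimation of additive regression models with known links. Biometrika 83, 529–540.

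Linton, O.B., Nielsen, J.P., 1995. A kernel method of estimating structured nonparametric regression based on marginal integration. Biometrika 82, 93–101.

Owusu, J., 2026. Asymptotic theory of integrated pairwise-difference functionals of kernel estimators, with applications to treatment effect heterogeneity. arXiv:2611.10383.

Severance-Lossin, E., Sperlich, S., 1999. Estimation of derivatives for additive separable models. Statistics 33, 241–265.

Stone, C.J., 1986. The dimensionality reduction principle for generalized additive models. Ann. Statist. 14, 590–606.

Tjøstheim, D., Auestad, B.H., 1994. Nonparametric identification of nonlinear time series: projections. J. Amer. Statist. Assoc. 89, 1398–1409.

van der Vaart, A.W., 1998. Asymptotic Statistics. Cambridge University Press, Cambridge.

Xu, M., Zhang, D., Wu, W.B., 2014. $L^2$ asymptotics for high-dimensional data. arXiv:1405.7244.

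Yang, L., Sperlich, S., Härdle, W., 2003. Derivative estimation and testing in generalized additive models. J. Statist. Plann. Inference 115, 521–542.
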